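\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\regret}{\mathcal R_T}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ball}{\mathbb B}
\newcommand{\eu}{\mathrm e}
\DeclareMathOperator{\dist}{dist}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}
\title{Online convex optimization for robust output-feedback control of linear systems on the largest set of steady states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
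We study online control of a known, stabilizable and detectable linear system with hard convex constraints and smooth, strongly convex costs that are revealed one at a time. Disturbances and measurement noise range over compact convex neighborhoods of the origin. Nonhoff, Dall'Anese and M\"uller bound the dynamic regret against steady states that remain feasible after tightening the constraints by the tube of a linear feedback. We replace the tube by one baseline controller, possibly nonlinear, that satisfies the constraints robustly and eventually with a margin. We then identify the largest benchmark set $\cS^\star$: under robust constraint satisfaction, sublinear path length $P$ and sublinear accumulated noise $N$ can guarantee sublinear regret exactly when the benchmark set lies in $\cS^\star$. On every compact convex subset of its relative interior we obtain regret $O(1+P+N)$, which extends the earlier bound. On all of $\cS^\star$ we obtain regret $O(\log^2(\eu+T)+P\log(\eu+T/P)+\sqrt{TN\log(\eu+T/N)})$ over $T$ steps, without knowing $T$, $P$ or $N$. For deterministic algorithms, $1\le N\le T$ and $P\le T$, this rate is minimax optimal over a family of four-dimensional plants. The square-root term is forced by measurement noise alone.
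\end{abstract}

\section{Introduction}\label{sec:intro}

Online convex optimization (OCO) \cite{Zinkevich03} offers a way to operate a dynamical system whose objective changes over time and is learned only after each input has been applied \cite{Li2019,Agarwal2019}. A common goal is to follow the steady state $\zeta_t$ that minimizes the current cost $L_t$ over a set $\bar\cS$ of steady states. The closed-loop state-input pairs $z_t=(x_t,u_t)$ are then judged by the dynamic regret
\begin{equation}\label{eq:regret}
\regret:=\sum_{t=0}^{T-1}\big(L_t(z_t)-L_t(\zeta_t)\big),\qquad \zeta_t:=\arg\min_{\zeta\in\bar\cS}L_t(\zeta).
\end{equation}
The value of a regret bound depends on $\bar\cS$. If this set is smaller than it needs to be, a fixed amount can be lost at every step without appearing in \eqref{eq:regret}.

Several methods combine regret bounds with hard constraints. With exact state measurements, \cite{Li2021,Jiang2025} compete with safe linear policies. Reference governors give regret linear in the path length for nonlinear systems \cite{Nonhoff2025} and for disturbed linear systems \cite{Nonhoff2024}. Partial observation without constraints is treated in \cite{Simchowitz2020}. Our starting point is the work of Nonhoff, Dall'Anese and M\"uller \cite{NDM}, which covers constraints, disturbances $w_t$ and measurement noise $v_t$ together. Their Theorem~1 gives robust constraint satisfaction and $\regret=O(1+P_T+N_T)$, where
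\begin{equation}\label{eq:PN}
P_T:=\sum_{t=1}^{T-1}\norm{\zeta_t-\zeta_{t-1}},\qquad N_T:=\sum_{t=0}^{T-1}\big(\norm{w_t}+\norm{v_t}\big).
\end{equation}
In \cite{NDM} and \cite{Nonhoff2024}, the set $\bar\cS$ is obtained by subtracting an invariant tube of a linear feedback from the constraints. In the vehicle example of \cite{NDM}, for instance, the car settles near $124$\,km/h under a limit of $130$\,km/h. These results do not say how much of such a loss is unavoidable, and they do not apply when no linear tube fits. Hebbar et al.\ \cite{Hebbar2026} recently enlarged a steady-state benchmark in an unconstrained problem with static regret, and they name safety constraints and partial observation as open directions.

Set-theoretic control studies the feasibility side of this question. Set-membership estimates \cite{Bertsekas1971} describe what an output-feedback controller can guarantee in the worst case \cite{ShammaTu1999,Artstein2011}, and nonlinear controllers can do strictly better than linear ones \cite{Stoorvogel1995}. With exact measurements and no disturbances, any domain of attraction can also be used for tracking \cite{Blanchini2000}. A controller that is safe in the worst case, however, may be discontinuous and may react strongly to a very small noise. Its existence does not by itself give a bound in terms of the realized quantity $N_T$.

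In this work, we determine the largest benchmark set and the regret that can be achieved on it. We consider known linear plants, smooth and strongly convex costs, and noise sets that are compact convex neighborhoods of the origin. We assume that some causal controller satisfies the constraints robustly, and with a margin after a finite time. We define a compact convex set $\cS^\star$ of \emph{sustainable} steady states and prove three results.
\begin{enumerate}
\item There is a robustly safe algorithm with regret $O(1+P_T+N_T)$ on any compact convex subset of $\operatorname{rel\,int}\cS^\star$. On $\cS^\star$ itself, the regret is linear in $P_T$ and of order $\sqrt{TN_T}$ in the noise, up to logarithmic terms (Theorem~\ref{thm:main}).
\item No steady state outside $\cS^\star$ can be added to the benchmark. Any robustly safe algorithm would then have linear regret for a constant cost and zero noise (Theorem~\ref{thm:max}).
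\item For deterministic algorithms and budgets $1\le N\le T$, $P\le T$, the rate on $\cS^\star$ is optimal in the worst case over plants, including its logarithms (Theorem~\ref{thm:lower}). Hence the linear noise dependence of \cite{NDM} cannot in general be kept up to the boundary.
\end{enumerate}
The first result contains the guarantee of \cite[Theorem~1]{NDM} (Proposition~\ref{prop:contain}). It also covers partial measurements, stabilizable plants and mixed constraints. Already for a scalar integrator, it doubles the benchmark interval in one example and applies in another where no affine controller is safe.

Several of our tools are borrowed. The combination of online gradient descent with a governor follows \cite{Nonhoff2024,Nonhoff2025}, and moving a set-point at a speed proportional to a safety margin is the principle of explicit reference governors \cite{Garone2016}. Backup controllers are standard in safety filters \cite{Wabersich2018}. Following an average of simulated trajectories with a corrective feedback is the counterfactual tracking of Xu \cite{Xu2026}, developed there for exact measurements and no constraints. We also use purified outputs \cite{BenTal2006} and an average over time shifts in the spirit of \cite{ShammaDahleh1991}. Our contribution is the characterization of $\cS^\star$, the conversion of arbitrary worst-case controllers into one whose loss scales with the realized noise, and the matching lower bound.

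The problem is stated in Section~\ref{sec:setting} and the algorithm in Section~\ref{sec:algo}. Section~\ref{sec:results} contains the results, Section~\ref{sec:case} works out the integrator, and Section~\ref{sec:conclusion} lists open questions.

\textit{Notation:} Norms are Euclidean, $\ball$ is the closed unit ball, and $\eu$ is Euler's number. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. The diameter of $\mathcal A$ is $d_{\mathcal A}$, and $\Pi_{\mathcal A}$ is the projection onto $\mathcal A$. A state-input pair $s$ has components $s^x$ and $s^u$. We set $\varphi_T(s):=s\log(\eu+T/s)$ and $\varphi_T(0):=0$. This function is increasing in $T$, and increasing and concave in $s$.

\section{Setting}\label{sec:setting}

The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad z_t=(x_t,u_t)\in\cZ,
\end{equation}
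with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^{n_y}$. The matrices are known, and $x_0$ lies in a known nonempty set $\cX_0$. We call the noise \emph{admissible} if $w_t\in\cW$ and $v_t\in\cV$ for all $t$, where the two sets are known.

\begin{ass}\label{ass:noise}
The sets $\cW$ and $\cV$ are compact and convex, and each contains $\omega\ball$ for some $\omega>0$.
\end{ass}
\begin{ass}\label{ass:sys}
The pair $(A,B)$ is stabilizable, the pair $(A,C)$ is detectable, and $\cZ$ is compact and convex.
\end{ass}

A \emph{controller} $\pi$ is any sequence of maps $u_t=\pi_t(y_0,\dots,y_t)$. No regularity is required. It \emph{keeps the plant in $\mathcal Y$ from $\cX$} if $z_t\in\mathcal Y$ for all $t$, all $x_0\in\cX$ and all admissible noise. For $\delta\ge0$, let $\cZ_\delta:=\cZ\ominus\delta\ball$.

\begin{ass}\label{ass:base}
A baseline controller $\pi^\circ$ is given that keeps the plant in $\cZ$ from $\cX_0$. There are $\sigma\in(0,1]$ and $t_0\in\mathbb N$ such that all of these trajectories satisfy $z_t\in\cZ_\sigma$ for $t\ge t_0$.
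\end{ass}

The first sentence is necessary for robust constraint satisfaction. Given the first, the second holds after an arbitrarily small enlargement of $\cZ$. It cannot be dropped (Remark~\ref{rem:margin}).

An \emph{algorithm} chooses $u_t$ deterministically from $y_0,\dots,y_t$ and $L_0,\dots,L_{t-1}$. For a fixed cost sequence it is a controller. We call it \emph{safe} if, for every cost sequence, this controller keeps the plant in $\cZ$ from $\cX_0$. The costs are of the same type as in \cite{NDM}.

\begin{ass}\label{ass:cost}
On $\cZ$, every $L_t$ is $G$-Lipschitz and $\alpha$-strongly convex and has an $l$-Lipschitz gradient, where $l\ge\alpha>0$. We enlarge $G$ if needed so that $G\ge\alpha d_\cZ$.
\end{ass}

The steady states form the subspace $\cM:=\{(\theta,\eta):\theta=A\theta+B\eta\}$. A \emph{benchmark set} is a nonempty compact convex set $\bar\cS\subseteq\cM\cap\cZ$. It determines $\zeta_t$, $\regret$ and $P_T$ through \eqref{eq:regret} and \eqref{eq:PN}.

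\section{Algorithm}\label{sec:algo}

We first define the sustainable steady states and then build the algorithm around them. Fix gains $K$ and $H$ such that $A_K:=A+BK$ and $A_H:=A-HC$ are Schur stable. The set $\cS^\star$ will not depend on these gains.

Suppose that the plant starts at a steady state, the input is held constant, and every measurement has its nominal value. The state may still drift, because measurement noise can mask disturbances. The possible drifts are described by
\begin{equation}\label{eq:E}
\cN:=\{e:-Ce\in\cV\},\qquad \cE_0:=\{0\},\qquad \cE_{k+1}:=A(\cE_k\cap\cN)\oplus\cW,\qquad \cE:=\operatorname{cl}\bigcup_{k}\cE_k .
\end{equation}
The sets $\cE_k$ are compact, convex and increasing. For $e\in\cN$ we have $Ae-A_He\in-H\cV$, so they are uniformly bounded. Thus $\cE$ is compact and convex, and $\omega\ball\subseteq\cE$.

\begin{defn}\label{def:S}
Let $\delta\ge0$. The set $\cS_\delta$ consists of all $\zeta=(\theta,\eta)\in\cM$ for which some controller $\pi^\zeta$ with $\pi^\zeta_0(C\theta)=\eta$ keeps the plant in $\cZ_\delta$ from $\{\theta\}\oplus\cE$. We call $\pi^\zeta$ a \emph{certificate} of $\zeta$. The set of \emph{sustainable} steady states is $\cS^\star:=\cS_0$.
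\end{defn}

A certificate need not return to $\zeta$, and it may react to an arbitrarily small deviation by a large move. Taking $v_0=-Ce$ in the definition gives
\begin{equation}\label{eq:hold}
(\theta+e,\eta)\in\cZ_\delta\qquad\text{for all }(\theta,\eta)\in\cS_\delta,\ e\in\cE\cap\cN .
\end{equation}

Choose $\rho\in(0,1)$ and $c_A\ge1$ such that $\norm{A_K^t},\norm{A_H^t}\le c_A\rho^t$ for all $t$ and $(1-\rho)\cE\subseteq\omega\ball$. Let $c_H:=(1+\norm H)/\omega$. The algorithm runs the observer
\begin{equation}\label{eq:obs}
r_t:=y_t-C\hat x_t,\qquad \hat x_{t+1}=A\hat x_t+Bu_t+Hr_t,\qquad \hat x_0\in\cX_0 .
\end{equation}
The error $e_t:=x_t-\hat x_t$ and the residual $r_t$ do not depend on the inputs, since
\begin{equation}\label{eq:err}
e_{t+1}=Ae_t+w_t-Hr_t=A_He_t+w_t-Hv_t,\qquad r_t=Ce_t+v_t .
\end{equation}

Controllers are simulated from the residuals. The \emph{copy} of $\pi$ started at time $\tau$ from $\chi_\tau$ with scale $b\in(0,1]$ produces the pairs $(\chi_t,\nu_t)$, $t\ge\tau$, given by
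\begin{equation}\label{eq:copy}
\nu_t=\pi_{t-\tau}(C\chi_\tau+br_\tau,\dots,C\chi_t+br_t),\qquad \chi_{t+1}=A\chi_t+B\nu_t+bHr_t .
\end{equation}
By \eqref{eq:err}, $(\chi_t+be_t,\nu_t)$ is an exact closed-loop trajectory of \eqref{eq:sys} under $\pi$, with the admissible noise $(bw_t,bv_t)$. This is why $\pi$ need not be continuous.

Algorithm~\ref{alg} maintains an estimate $\hat\zeta_t$ of the optimum, a set-point $\xi_t$, and a margin $\mu_t$. It labels each step as regular or irregular. Let $q_t=1$ for irregular steps and $q_t=0$ otherwise, and put
\[
p_t:=\frac{\|\hat\zeta_{t+1}-\hat\zeta_t\|}{d_\cZ},\qquad \hat P_t:=\sum_{k<t}p_k,\qquad Q_t:=\sum_{k<t}q_k .
\]
The margin never falls below the floor
\begin{equation}\label{eq:floor}
\epsilon_t:=\delta\quad\text{if }\delta>0,\qquad\qquad \epsilon_t:=\sigma\,\frac{1+\frac a2(\hat P_t+Q_t)}{t+1}\quad\text{if }\delta=0 .
\end{equation}

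\begin{algorithm}[t]
\caption{Robust OCO on sustainable steady states}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} Choose $\delta\in[0,\sigma/2]$, a benchmark set $\bar\cS\subseteq\cS_\delta$, a rate $a\in(0,1/2]$, and $\xi_0=\hat\zeta_0\in\bar\cS$. Set $\mu_0=\sigma$ and $g_{-1}=d_\cZ/\omega$. Let $s^\circ_t$ be the output of the copy of $\pi^\circ$ started at time $0$ from $\hat x_0$ with scale $1$.
\STATE \textbf{For $t=0,1,\dots$:}
\STATE [S1] Monitor: compute $r_t$ from \eqref{eq:obs} and set $g_t=\rho g_{t-1}+c_H\norm{r_t}$.
\STATE [S2] Mode: step $t$ is \emph{regular} if $t\ge t_0$, $g_t\le a\mu_t$, and either $\mu_t=\sigma$ or step $t-1$ was regular. If step $t$ is regular or $\mu_t=\sigma$, set $s_t=\xi_t$. Otherwise it is a \emph{backup step}. Then let $\tau-1$ be the last regular step, and let $s_t$ be the output of the copy of $\pi^{\xi_\tau}$ started at time $\tau$ from $\xi^x_\tau$ with scale $b=1/(1+g_{\tau-1})$.
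\STATE [S3] Input: apply $u_t$ and update $\hat x_{t+1}$, where
\[
\lambda_t=\frac{\mu_t-\delta}{\sigma-\delta},\qquad \bar z_t=\lambda_ts_t^\circ+(1-\lambda_t)s_t,\qquad u_t=\bar z^u_t+K(\hat x_t-\bar z^x_t).
\]
\STATE [S4] Gradient step: receive $L_t$ and set $\hat\zeta_{t+1}=\Pi_{\bar\cS}\big(\hat\zeta_t-\alpha l^{-2}\nabla L_t(\hat\zeta_t)\big)$.
\STATE [S5] Set-point and margin: let $\beta_t$ be the largest $\beta\in[0,1]$ with $\beta\|\hat\zeta_{t+1}-\xi_t\|\le a\mu_t$, and set
\[
\xi_{t+1}=\xi_t+\beta_t(\hat\zeta_{t+1}-\xi_t),\qquad
\mu_{t+1}=\begin{cases}\max\{\epsilon_{t+1},\mu_t/(1+a)\}&\text{if step $t$ is regular and }\beta_t=1,\\ \min\{\sigma,(1+a)\mu_t\}&\text{otherwise.}\end{cases}
\]
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Description and interpretation of Algorithm~\ref{alg}.}

[S1] The scalar $g_t$ bounds how far the observer error can lie outside the set of masked drifts. It takes the place of a set-valued estimator.

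[S2] While $g_t$ is small compared with the margin, \eqref{eq:hold} makes it safe to stay at the set-point. When the test fails, the certificate of the current set-point takes over. It is used only until the margin has grown back to $\sigma$, at which point the baseline carries all the weight.

[S3] Mixing with the baseline creates the margin $\mu_t$. The linear feedback corrects only the mismatch caused by changing weights and set-points, by the scaling, and by small residuals. This mismatch is proportional to $\mu_t$ and does not grow to the size of a worst-case tube.

[S4] The gradient step enters the analysis only through the contraction \eqref{eq:contr}. If one sets $\hat\zeta_{t+1}=\zeta_t$ instead, the upper bounds need only Lipschitz costs.

[S5] The margin grows geometrically when the set-point lags or the step is irregular, and it shrinks otherwise. For $\delta=0$, the floor \eqref{eq:floor} balances the cost of keeping a margin against the observed number of irregular steps.

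\medskip\noindent\textbf{Implementational aspects of Algorithm~\ref{alg}.}

Each step evaluates the baseline, at most one certificate, and one projection. For the plant in Section~\ref{sec:case}, the certificates are saturated linear maps. In general, Definition~\ref{def:S} is not constructive. For $\delta>0$, Proposition~\ref{prop:finite} replaces it by a convex program in finitely many variables. That program can be very large, and we do not claim the low computational cost of \cite{NDM}.

\section{Theoretical Results}\label{sec:results}

The proofs are in the appendix. A constant is \emph{structural} if it depends only on $A$, $B$, $C$, $K$, $H$, $\omega$, $\sigma$, $t_0$, $G$, $\alpha$, $l$ and a bound on the norms of the points of $\cZ$, $\cW$ and $\cV$. We choose $\rho$ and $c_A$ to be structural. The letter $c$ denotes positive structural constants that may change from line to line. They do not depend on $\delta$, $\bar\cS$, $T$ or the certificates.

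The first lemma describes the sets $\cS_\delta$. Its last part says that every long-run average of a safe controller is sustainable.

\begin{lem}\label{lem:sets}
Suppose Assumptions~\ref{ass:noise}--\ref{ass:base} hold, and let $\delta\in[0,\sigma]$.
\begin{itemize}
\item[(i)] $\cS_\delta$ is a nonempty compact convex subset of $\cZ$, and $(1-\frac\delta\sigma)\cS^\star\oplus\frac\delta\sigma\cS_\sigma\subseteq\cS_\delta\subseteq\cS^\star$.
\item[(ii)] Every compact subset of $\operatorname{rel\,int}\cS^\star$ lies in $\cS_{\delta'}$ for some $\delta'\in(0,\sigma/2]$.
\item[(iii)] Let $T_k\to\infty$. Suppose that, from an initial state $x_0^k$ and for all admissible noise, the controller $\pi^k$ ensures $z_t\in\cZ$ for $t<T_k$ and $z_t\in\cZ_\delta$ for $t_0\le t<T_k$. Let $z^k_t$ be its trajectory for zero noise. Then every cluster point of $\frac1{T_k}\sum_{t<T_k}z_t^k$ lies in $\cS_\delta$.
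\end{itemize}
\end{lem}

The next two lemmas justify the monitor and establish constraint satisfaction.

\begin{lem}\label{lem:monitor}
Under Assumptions~\ref{ass:noise}--\ref{ass:base}, $e_t\in(1+g_{t-1})\cE$ and $e_t\in(1+g_t/\rho)(\cE\cap\cN)$ for all $t\ge0$.
\end{lem}

\begin{lem}\label{lem:safe}
Under Assumptions~\ref{ass:noise}--\ref{ass:base}, there is a structural $a\in(0,1/2]$ for which Algorithm~\ref{alg} is safe.
\end{lem}

From now on, $a$ has this value. To bound the regret, we also need irregular steps to be rare when the noise is small. Write $\ell(\epsilon):=\log(\eu\sigma/\epsilon)$.

\begin{lem}\label{lem:count}
Suppose Assumptions~\ref{ass:noise}--\ref{ass:base} hold. Let $0\le t_1\le T$ and $\epsilon\in(0,\sigma]$. If $\epsilon_t\ge\epsilon$ for $t_1\le t<T$, then $Q_T-Q_{t_1}\le c\,\ell(\epsilon)(1+N_T/\epsilon)$.
\end{lem}

We can now state the main result.

\begin{thm}\label{thm:main}
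Suppose Assumptions~\ref{ass:noise}--\ref{ass:cost} hold. Let $\delta\in[0,\sigma/2]$ and let $\bar\cS\subseteq\cS_\delta$ be a benchmark set. Then Algorithm~\ref{alg} is safe, and the following bounds hold for all $T\ge1$, all $x_0\in\cX_0$, all cost sequences and all admissible noise.
\begin{itemize}
\item[(i)] If $\delta>0$, then
\begin{equation}\label{eq:interior}
\regret\le c\,\log\frac{\eu}{\delta}\,\Big(1+P_T+\frac{N_T}{\delta}\Big).
\end{equation}
\item[(ii)] If $\delta=0$, which allows $\bar\cS=\cS^\star$, then
\begin{equation}\label{eq:boundary}
\regret\le c\Big(\log^2(\eu+T)+\varphi_T(P_T)+\sqrt{T\varphi_T(N_T)}\Big).
\end{equation}
\end{itemize}
\end{thm}

\textit{Sketch of proof:} The distance from $z_t$ to $\zeta_t$ is split into three parts. Part~I is the error of gradient descent, which sums to $O(1+P_T)$. Part~II is the lag of the set-point. Since the margin grows geometrically during a lag, each move of the estimate is paid for only logarithmically many times. Part~III is the distance from the plant to the set-point. It is controlled by the noise, the weight on the baseline, and the number of irregular steps. With a floor $\epsilon$ and $\delta=0$, the main terms are $T\epsilon+\ell(\epsilon)(P_T+N_T/\epsilon)$, and the rule \eqref{eq:floor} balances them online.\hfill$\blacksquare$

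By Lemma~\ref{lem:sets}(ii), the linear bound \eqref{eq:interior} is available on every benchmark set in $\operatorname{rel\,int}\cS^\star$. For a fixed baseline, its coefficients of $P_T$ and $N_T$ grow like $\log(1/\delta)$ and $\delta^{-1}\log(1/\delta)$ as $\delta\to0$. Those obtained in the proof of \cite[Theorem~1]{NDM} grow like $\delta^{-1}$ and $\delta^{-2}$. The bound \eqref{eq:boundary} is sublinear whenever $P_T+N_T=o(T)$, which is the same condition as for the bound in \cite{NDM}. The next theorem shows that the benchmark cannot be enlarged any further.

\begin{thm}\label{thm:max}
Suppose Assumptions~\ref{ass:noise}--\ref{ass:base} hold.
\begin{itemize}
\item[(i)] Let $L$ be continuous and convex on $\cZ$. For each $T$, take an initial state and a controller that satisfies the constraints from this state for $T$ steps under all admissible noise. Both may depend on $L$ and $T$. The trajectories $z^T_t$ for zero noise satisfy
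\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}L(z^T_t)\ge\min_{\zeta\in\cS^\star}L(\zeta).
\]
\item[(ii)] Let $\bar\cS$ be a benchmark set, and let the costs satisfy Assumption~\ref{ass:cost}. A safe algorithm with $\limsup_T\regret/T\le0$ on every run with $P_T+N_T=o(T)$ exists if and only if $\bar\cS\subseteq\cS^\star$.
\end{itemize}
\end{thm}

It remains to ask whether the square root in \eqref{eq:boundary} is needed. In the following theorem, the algorithm may know the plant, the horizon and both budgets.

\begin{thm}\label{thm:lower}
There are an absolute constant $c_1>0$ and a family of plants with $n=4$, $m=2$ and $C=I$ that satisfy Assumptions~\ref{ass:noise}--\ref{ass:base} with common structural constants and have the following properties for $\bar\cS=\cS^\star$. All costs below satisfy Assumption~\ref{ass:cost} with absolute constants, and $w\equiv0$ in all runs.
\begin{itemize}
\item[(i)] For all $T\ge20$, $N\in[1,T]$ and $P\in[0,T]$, there is a plant in the family on which every safe algorithm has a run with $N_T\le N$, $P_T\le P$ and
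\[
\regret\ge c_1\Big(\varphi_T(P)+\sqrt{T\varphi_T(N)}\Big).
\]
\item[(ii)] There is a single plant in the family on which, for all $T\ge20$ and $N\in[1,T]$, every safe algorithm has a run with a constant cost, $N_T\le N$ and $\regret\ge c_1\sqrt{TN/\log(\eu+T/N)}$.
\end{itemize}
\end{thm}

For $N\ge1$, the first term of \eqref{eq:boundary} is dominated by the last. Theorems~\ref{thm:main} and~\ref{thm:lower}(i) therefore give the minimax regret over this family up to a constant factor. By part~(ii), even a constant that depends on the plant cannot restore a linear dependence on $N_T$. These plants have mixed constraints and are stabilizable but not controllable, so they belong to our setting and not to that of \cite{NDM}. The reason for the square root is as follows. At margin $\epsilon$, a measurement error of size about $\epsilon$ can make a dangerous state plausible. Any safe algorithm must then make a move of constant size, and it needs about $\log(1/\epsilon)$ steps to undo it.

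Next, we relate Theorem~\ref{thm:main} to its predecessor. In \cite{NDM}, $C=I$ and $\cZ=\cX\times\mathcal U$. The tube $\mathcal P$ satisfies $A_K\mathcal P\oplus\overline\cW\subseteq\mathcal P$ and contains the minimal such set, where $\overline\cW:=\cV\oplus(-A\cV)\oplus\cW$. We write steady states with their total input. The benchmark set of \cite{NDM} is strictly feasible in the sense used in \cite[Appendix~B]{NDM}: for some $\delta_1>0$, all of its points satisfy
\begin{equation}\label{eq:tube}
\theta\in\cX\ominus\mathcal P\ominus\delta_1\ball,\qquad \eta\in\mathcal U\ominus K\mathcal P\ominus\delta_1\ball .
\end{equation}

\begin{prop}\label{prop:contain}
Under the hypotheses of \cite[Theorem~1]{NDM}, with the margin \eqref{eq:tube}, Assumptions~\ref{ass:noise}--\ref{ass:cost} hold with $\sigma=\min\{1,\delta_1\}$, and the benchmark set of \cite{NDM} lies in $\cS_{\sigma/2}$. Hence \eqref{eq:interior} applies to it.
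\end{prop}

Finally, the certificates can be computed when $\delta>0$.

\begin{prop}\label{prop:finite}
Suppose Assumptions~\ref{ass:noise}--\ref{ass:cost} hold, and let $\delta\in(0,\sigma/2]$. There is a convex feasibility problem in at most $\exp(c\log^2(\eu/\delta))$ variables whose feasible set projects onto a benchmark set $\hat\cS_\delta$ with $\cS_\delta\subseteq\hat\cS_\delta\subseteq\cS^\star$. It is a linear program if $\cW$, $\cV$ and $\cZ$ are polytopes. If its solutions are used as look-up tables in place of certificates, Algorithm~\ref{alg} is safe and satisfies \eqref{eq:interior} for every benchmark set in $\hat\cS_\delta$.
\end{prop}

By Lemma~\ref{lem:sets}(i), the Hausdorff distance from $\hat\cS_\delta$ to $\cS^\star$ is at most $d_\cZ\delta/\sigma$.

\begin{rem}\label{rem:margin}
A safe baseline without a margin is not enough. The end of Appendix~\ref{app:lower} gives a plant with a safe controller on which every safe algorithm has linear regret against $\cS^\star$, for a constant cost and zero noise.
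\end{rem}

\section{Case Study}\label{sec:case}

We solve one example in closed form. Consider the integrator
\[
x_{t+1}=x_t+u_t+w_t,\qquad y_t=x_t+v_t,\qquad |w_t|,|v_t|\le\tfrac14,\qquad |x_t|\le1,\qquad |u_t|\le\bar u,\qquad x_0=0,
\]
with $\bar u>1/4$. Here $\cE=[-\frac12,\frac12]$, so a sustainable steady state $(\theta,0)$ must satisfy $|\theta|\le\frac12$. For the converse, let $u_t$ be $\theta-y_t$ clipped to $[-\frac14,\frac14]$, and suppose $|x_t-\theta|\le\frac12$. If there is no clipping, then $x_t+u_t-\theta=-v_t$. If $y_t-\theta>\frac14$, then $x_t+u_t-\theta=x_t-\theta-\frac14\in[-\frac14,\frac14]$, and the other side is symmetric. Hence $|x_{t+1}-\theta|\le\frac12$. This controller is a certificate, and for $\theta=0$ it is a baseline with $\sigma=\min\{\frac12,\bar u-\frac14\}$. Thus
\[
\cS^\star=[-\tfrac12,\tfrac12]\times\{0\}\qquad\text{for every }\bar u>\tfrac14 .
\]

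In \cite{NDM}, $\overline\cW=[-\frac34,\frac34]$. For any stabilizing $K$, we have $\mathcal P\supseteq(1-|1+K|)^{-1}\overline\cW$ and $|K|\ge1-|1+K|$. So both $\mathcal P$ and $K\mathcal P$ contain $\overline\cW$. That method therefore needs $\bar u\ge\frac34$, and its benchmark lies in $[-\frac14,\frac14]\times\{0\}$. For the cost $\norm{z-(\frac12,0)}^2$, its benchmark is worse than ours by at least $1/16$ at every step.

Now let $\bar u=0.26$. Theorem~\ref{thm:main} still applies, but no affine controller is safe, even with memory and time-varying gains. Suppose one were. All sets are symmetric, so its linear part would also be safe. Put $o_0=y_0=v_0$ and $o_k=y_k-y_{k-1}-u_{k-1}=w_{k-1}+v_k-v_{k-1}$ for $k\ge1$. The linear part can be written as $u_t=-\sum_{k=0}^tF_{t,k}o_k$. Let $f_t:=\max_k|F_{t,k}|$ and $F_{t,t+1}:=0$. Maximizing $|u_t|$ over the noise gives
\[
0.26\ge\frac14\sum_{k=1}^t|F_{t,k}|+\frac14\sum_{k=0}^t|F_{t,k}-F_{t,k+1}|\ge\frac14\sum_{k=1}^tF_{t,k}+\frac14f_t .
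\]
For $w\equiv\frac14$ and $v\equiv0$, this yields $x_{t+1}-x_t\ge(f_t-0.04)/4$. Since $x_{400}\le1$, we get $\sum_{t<400}f_t\le20$. So on some block of ten consecutive steps, $\sum f_t\le\frac12$. Apply $w_t=\frac14$ on this block and no other noise. Then $|u_t|\le10f_t/4$ on the block, and the state at its end is at least $(10-5)/4>1$. This is a contradiction. In particular, the safe linear feedback required in \cite{NDM,Nonhoff2024} does not exist for this plant.

\section{Conclusion}\label{sec:conclusion}

For linear plants with a baseline that is safe and eventually has a margin, the sustainable steady states are exactly those that a robustly safe algorithm can use as a benchmark. On compact convex subsets of the relative interior of this set, the regret is linear in the path length and the noise, as in \cite{NDM}. On the whole set, the noise term becomes $\sqrt{TN\log(\eu+T/N)}$, and no deterministic algorithm can improve this order in the worst case for $1\le N\le T$.

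Our benchmark still consists of steady states, so the comparison with the optimal trajectory in hindsight raised in \cite{NDM} is not addressed here. It is also open which plants admit small certificates, and which admit a linear noise term on all of $\cS^\star$.

\appendix

\subsection{Proof of Lemma~\ref{lem:sets}}\label{app:sets}

\begin{IEEEproof}
\underline{\textit{Step 1: the set $\cE$.}} We show that
\begin{equation}\label{eq:Efacts}
\cE=A(\cE\cap\cN)\oplus\cW,\qquad A(\cE\cap\cN)\subseteq\rho\cE,\qquad (1-\rho^k)\cE\subseteq\cE_k\quad(k\ge0).
\end{equation}
The compact set $A(\cE\cap\cN)\oplus\cW$ contains every $\cE_k$, and hence $\cE$. Conversely, let $e\in\cE\cap\cN$ and $b\in[0,1)$. Then $be\in\cN$, and $be\in\operatorname{int}\cE\subseteq\bigcup_k\cE_k$ because this union is convex. So $\{bAe\}\oplus\cW\subseteq\cE$, and $b\to1$ gives the first claim. It follows that $A(\cE\cap\cN)\oplus(1-\rho)\cE\subseteq\cE$, and comparing support functions gives the second claim.

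The third claim follows by the usual induction for monotone concave maps \cite{Krasnoselskii1964}. If $b\cE\subseteq\cE_k$ with $b=1-\rho^k$, then
\[
\cE_{k+1}\supseteq bA(\cE\cap\cN)\oplus\cW=b\cE\oplus(1-b)\cW\supseteq\big(b+(1-b)(1-\rho)\big)\cE=(1-\rho^{k+1})\cE .
\]

\underline{\textit{Step 2: a linear description of certificates.}} A \emph{scenario} $\varsigma=(e,w,v)$ consists of a point $e\in\cE$ and an admissible noise sequence. Its purified outputs are $y^0_t(\varsigma):=C(A^te+\sum_{k<t}A^{t-1-k}w_k)+v_t$. Fix any pair $(\theta,\eta)$. A family $z_t(\varsigma)$ is the closed-loop response from $x_0=\theta+e$ of some controller with $\pi_0(C\theta)=\eta$ if and only if
\begin{equation}\label{eq:response}
\begin{gathered}
x_0(\varsigma)=\theta+e,\qquad u_0(0)=\eta,\qquad x_{t+1}(\varsigma)=Ax_t(\varsigma)+Bu_t(\varsigma)+w_t,\\
u_t(\varsigma)=u_t(\varsigma')\quad\text{whenever }y^0_k(\varsigma)=y^0_k(\varsigma')\text{ for all }k\le t .
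\end{gathered}
\end{equation}
Indeed, $y_t-y_t^0$ is a function of $\theta$ and $u_0,\dots,u_{t-1}$. Under either description, induction on $t$ shows that two scenarios have the same measurements up to time $t$ exactly when they have the same purified outputs up to time $t$.

Each condition in \eqref{eq:response} is an affine equation in finitely many entries, and $(\theta,\eta)=z_0(0)$. By Tychonoff's theorem, the solutions with entries in $\cZ_\delta$ and $z_0(0)\in\cM$ form a compact convex set. Its image $\cS_\delta$ is therefore a compact convex subset of $\cZ$. Since $(1-\frac\delta\sigma)\cZ\oplus\frac\delta\sigma\cZ_\sigma\subseteq\cZ_\delta$, convex combinations of solutions give the inclusion in (i).

\underline{\textit{Step 3: proof of (iii).}} Pass to a subsequence along which the averages converge to $\zeta$. Averaging the noise-free dynamics and using the boundedness of $\cZ$ gives $\zeta\in\cM$. Put $j_k:=\lceil\sqrt{T_k}\rceil$ and $b_k:=1-\rho^{j_k}$, and take $k$ so large that $t_0\le j_k\le T_k/2$.

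For $j_k\le\tau\le T_k-j_k$, let $\pi^{k,\tau}$ be the controller obtained from $\pi^k$ by fixing its first $\tau$ measurements at their noise-free values. Let $z_t^{k,\tau}(\varsigma)$ be its response from $x^k_\tau+e$. This response satisfies \eqref{eq:response} with $z_\tau^k$ in place of $(\theta,\eta)$.

Let $e\in\cE_{j_k}$. By \eqref{eq:E}, there is admissible noise on the $j_k$ steps before $\tau$ that leaves all measurements before $\tau$, and hence all inputs before $\tau$, at their noise-free values and gives $x_\tau=x^k_\tau+e$. The response of $\pi^{k,\tau}$ is thus part of an admissible trajectory of $\pi^k$. By \eqref{eq:Efacts}, it follows that $z^{k,\tau}_t(b_k\varsigma)\in\cZ_\delta$ for every scenario $\varsigma$ and all $t<j_k$.

Let $\bar z^k_t(\varsigma)$ be the average of $z_t^{k,\tau}(b_k\varsigma)$ over $\tau$. For fixed $t$ and $\varsigma$, it lies in the compact convex set $\cZ_\delta$ for all large $k$. So all entries have limits in $\cZ_\delta$ along a common free ultrafilter on the indices $k$. Scaling preserves equality of purified outputs, $b_k\to1$, and the average of $z^k_\tau$ over the chosen range tends to $\zeta$. Hence the limit family satisfies \eqref{eq:response} for $\zeta$, and $\zeta\in\cS_\delta$.

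\underline{\textit{Step 4: conclusion.}} Applying (iii) to $\pi^\circ$ gives a point $\zeta^\circ\in\cS_\sigma$, which completes (i). For (ii), compactness gives $\lambda\in(0,\frac12]$ such that $\zeta':=\zeta+\frac\lambda{1-\lambda}(\zeta-\zeta^\circ)\in\cS^\star$ for every $\zeta$ in the given set. Then $\zeta=(1-\lambda)\zeta'+\lambda\zeta^\circ\in\cS_{\lambda\sigma}$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:monitor}}

\begin{IEEEproof}
Since $\norm{e_0}\le d_\cZ$ and $\omega\ball\subseteq\cE$, the first inclusion holds at $t=0$. Suppose it holds at $t$, and let $b:=1+g_{t-1}+\norm{r_t}/\omega$. Then $-Ce_t=v_t-r_t\in b\cV$, so $e_t=be'$ with $e'\in\cE\cap\cN$. As $b\le1+g_t/\rho$, this proves the second inclusion at $t$. By \eqref{eq:err} and \eqref{eq:Efacts},
\[
e_{t+1}=(Ae'+w_t)+(b-1)Ae'-Hr_t\in\Big(1+\rho(b-1)+\frac{\norm H\norm{r_t}}{\omega}\Big)\cE\subseteq(1+g_t)\cE .
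\]
This is the first inclusion at $t+1$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:safe}}\label{app:safe}

\begin{IEEEproof}
In this proof, the constants $c$ do not depend on $a$. We assume $a\le\frac12$ and $\rho(1+a)\le(1+\rho)/2$.

By convexity, $\xi_t,\hat\zeta_t\in\bar\cS$, so $p_t+q_t\le2$. Hence $\delta\le\epsilon_t\le\sigma$ and $\epsilon_{t+1}\le(1+a)\epsilon_t$. Induction on [S5] gives
\begin{equation}\label{eq:mu}
\epsilon_t\le\mu_t\le\sigma,\qquad \frac{\mu_t}{1+a}\le\mu_{t+1}\le(1+a)\mu_t,\qquad |\lambda_{t+1}-\lambda_t|\le\frac{2a\mu_t}\sigma .
\end{equation}
Irregular steps never decrease the margin, and $\mu_0=\sigma$. So every backup step $t$ has a last regular step $\tau-1$ before it, and $\mu_t=(1+a)^{t-\tau}\mu_\tau$.

By \eqref{eq:err}, $\norm{e_t}+\norm{r_t}\le c$. The baseline copy satisfies $s_t^\circ+(e_t,0)\in\cZ$, and this point lies in $\cZ_\sigma$ for $t\ge t_0$. In a backup step, Lemma~\ref{lem:monitor} gives $be_\tau\in\cE$, so the certificate ensures
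\begin{equation}\label{eq:backup}
s_t+(be_t,0)\in\cZ_\delta,\qquad\text{where }1-b\le g_{\tau-1}\le a\mu_{\tau-1}\le2a\mu_t .
\end{equation}
In particular, $\norm{s_t^\circ}+\norm{s_t}\le c$ for all $t$. Let $\chi^+_t:=As^x_t+Bs_t^u+Hr_t$. We claim that
\begin{align}
\dist\big(s_t+(e_t,0),\cZ_\delta\big)&\le ca\mu_t&&\text{if }\mu_t<\sigma,\label{eq:near}\\
\norm{\chi_t^+-s^x_{t+1}}&\le ca\mu_t&&\text{if }\mu_t<\sigma\text{ and }\mu_{t+1}<\sigma.\label{eq:defect}
\end{align}

\underline{\textit{Case 1: step $t$ is regular.}} Then $s_t=\xi_t$ and $g_t\le a\mu_t$. By Lemma~\ref{lem:monitor}, $e_t$ is within $ca\mu_t$ of $\cE\cap\cN$, so \eqref{eq:hold} gives \eqref{eq:near}. Whether or not a backup starts at $t+1$, we have $s^x_{t+1}=\xi^x_{t+1}$. Thus $\chi^+_t-s^x_{t+1}=\xi^x_t-\xi^x_{t+1}+Hr_t$, and [S1] and [S5] give \eqref{eq:defect}.

\underline{\textit{Case 2: step $t$ is a backup step.}} Then \eqref{eq:near} follows from \eqref{eq:backup}. If $\mu_{t+1}<\sigma$, step $t+1$ is a backup step with the same copy. So $\chi^+_t-s^x_{t+1}=(1-b)Hr_t$, which gives \eqref{eq:defect}.

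Now let $\Delta_t:=\hat x_t-\bar z^x_t$. By [S3] and \eqref{eq:obs}, $\Delta_0=0$ and $\Delta_{t+1}=A_K\Delta_t+f_t$, where
\[
f_t:=(\lambda_t-\lambda_{t+1})(s^\circ_{t+1})^x+(1-\lambda_t)\chi_t^+-(1-\lambda_{t+1})s^x_{t+1}.
\]
All vectors in this expression are bounded. Therefore, by \eqref{eq:mu} and \eqref{eq:defect},
\[
\norm{f_t}\le\big(1-\max\{\lambda_t,\lambda_{t+1}\}\big)\norm{\chi^+_t-s^x_{t+1}}+c|\lambda_{t+1}-\lambda_t|\le ca\mu_t .
\]
Since $\mu_k\le(1+a)^{t-k}\mu_t$ for $k\le t$, we obtain $\norm{\Delta_t}\le ca\sum_{k<t}\rho^{t-1-k}\mu_k\le ca\mu_t$. The actual state-input pair is
\[
z_t=\lambda_t\big(s^\circ_t+(e_t,0)\big)+(1-\lambda_t)\big(s_t+(e_t,0)\big)+(\Delta_t,K\Delta_t).
\]
For $t\le t_0$ we have $\lambda_t=1$ and $\Delta_t=0$, so $z_t\in\cZ$. For $t\ge t_0$, we use \eqref{eq:near} and $\lambda_t\sigma+(1-\lambda_t)\delta=\mu_t$ to get $z_t\in\cZ_{\mu_t}\oplus ca\mu_t\ball$. This set lies in $\cZ$ once $a\le1/c$.
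\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:count}}

\begin{IEEEproof}
Let $n_k:=\norm{w_k}+\norm{v_k}$. Unrolling \eqref{eq:err} and [S1], and using $(t+1)\rho^t\le c\rho^{t/2}$, gives
\begin{equation}\label{eq:filter}
\norm{e_t}+\norm{r_t}+g_t\le c\rho^{t/2}+c\sum_{k\le t}\rho^{(t-k)/2}n_k .
\end{equation}
Take $J:=\lceil c'\ell(\epsilon)\rceil$ with a large structural constant $c'$. Then $J\ge t_0$ and $(1+a)^J\epsilon\ge\sigma$. Moreover, by \eqref{eq:filter}, $g_k\le a\epsilon$ whenever $k\ge J$ and $n_j\le\epsilon/c'$ for all $j\in[k-J,k]$.

Let $t_1+2J\le t<T$, and suppose that $n_j\le\epsilon/c'$ for all $j\in[t-2J,t]$. Then every $k\in[t-J,t]$ satisfies $k\ge t_0$ and $g_k\le a\mu_k$. If one of the steps $t-J,\dots,t-1$ is regular, so are all later steps up to $t$. If none of them is regular, then $\mu_t=\min\{\sigma,(1+a)^J\mu_{t-J}\}=\sigma$, and step $t$ is again regular.

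At most $c'N_T/\epsilon$ indices $j<T$ have $n_j>\epsilon/c'$, and each of them affects at most $2J+1$ values of $t$. Hence $Q_T-Q_{t_1}\le2J+(2J+1)c'N_T/\epsilon$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{IEEEproof}
Safety is Lemma~\ref{lem:safe}. All sums below run over $0\le t<T$. By Assumption~\ref{ass:cost},
\begin{equation}\label{eq:split}
\regret\le G\underbrace{\sum\|\hat\zeta_t-\zeta_t\|}_{\text{Part I}}+G\underbrace{\sum\|\xi_t-\hat\zeta_t\|}_{\text{Part II}}+G\underbrace{\sum\norm{z_t-\xi_t}}_{\text{Part III}} .
\end{equation}

\underline{\textit{Part I:}} This part is the standard path-length argument \cite{Mokhtari2016}. The map in [S4] has $\zeta_t$ as a fixed point. Nonexpansiveness of the projection, strong convexity and smoothness give
\begin{equation}\label{eq:contr}
\|\hat\zeta_{t+1}-\zeta_t\|\le\kappa\|\hat\zeta_t-\zeta_t\|,\qquad\kappa:=\sqrt{1-\alpha^2/l^2}<1 .
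\end{equation}
Hence $\text{Part I}\le(d_\cZ+P_T)/(1-\kappa)$. Since $d_\cZ p_t\le2\|\hat\zeta_t-\zeta_t\|$ and $d_\cZ\ge2\sigma$, we also have
\begin{equation}\label{eq:Phat}
\hat P_T\le c(1+P_T).
\end{equation}

\underline{\textit{Part II:}} Let $E_t:=\|\xi_t-\hat\zeta_t\|$ and $D_t:=\norm{\xi_{t+1}-\xi_t}$. Then $E_0=0$ and $E_{t+1}\le E_t+d_\cZ p_t-D_t$, so
\begin{equation}\label{eq:move}
\sum D_t\le d_\cZ\hat P_T .
\end{equation}
If $\beta_t=1$, then $E_{t+1}=0$. If $\beta_t<1$, then $D_t=a\mu_t$. If in addition $\mu_t=\sigma$, then $E_{t+1}\le d_\cZ=d_\cZ D_t/(a\sigma)$, and these terms sum to at most $c\hat P_T$.

In the remaining case, $\beta_t<1$ and $\mu_t<\sigma$. Let $k_0$ be the least index such that $\beta_k<1$ for all $k\in[k_0,t]$. Then $E_{k_0}=0$, so $E_{t+1}\le d_\cZ\sum_{k=k_0}^tp_k$. Each such $k$ satisfies $\sigma>\mu_t=(1+a)^{t-k}\mu_k\ge(1+a)^{t-k}\epsilon_k$. A given $p_k$ therefore occurs for at most $c\,\ell(\epsilon_k)$ values of $t$. As $\ell\ge1$, we conclude that $\text{Part II}\le c\sum p_t\ell(\epsilon_t)$.

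\underline{\textit{Part III:}} Let $\tilde x_t:=\hat x_t-\xi_t^x$ and $h_t:=\bar z^u_t-\xi^u_t-K(\bar z^x_t-\xi^x_t)$. Since $s_t=\xi_t$ in regular steps, $\norm{h_t}\le c(\lambda_t+q_t)$. Since $\xi_t\in\cM$,
\[
z_t-\xi_t=(\tilde x_t+e_t,\,K\tilde x_t+h_t),\qquad \tilde x_{t+1}=A_K\tilde x_t+Bh_t+Hr_t+\xi_t^x-\xi^x_{t+1}.
\]
Stability of $A_K$, \eqref{eq:filter} and \eqref{eq:move} give $\text{Part III}\le c(1+N_T+\hat P_T+Q_T+\sum\lambda_t)$.

To bound the weights, distinguish three cases in [S5]: a regular step with $\beta_t=1$, a step with $\beta_t<1$, and an irregular step. In the second case $\mu_{t+1}\le2\mu_t=2D_t/a$. In all cases,
\[
\mu_{t+1}-\delta\le\frac{\mu_t-\delta}{1+a}+(\epsilon_{t+1}-\delta)+\frac{2D_t}a+\sigma q_t .
\]
Summation gives $\sum\lambda_t\le c(1+\hat P_T+Q_T+\sum(\epsilon_t-\delta))$. Inserting the three parts into \eqref{eq:split} and using \eqref{eq:Phat}, we arrive at
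\begin{equation}\label{eq:master}
\regret\le c\Big(1+P_T+N_T+Q_T+\sum(\epsilon_t-\delta)+\sum p_t\ell(\epsilon_t)\Big).
\end{equation}

\underline{\textit{Proof of (i):}} Here $\epsilon_t=\delta$. Insert \eqref{eq:Phat} and Lemma~\ref{lem:count} with $t_1=0$ into \eqref{eq:master}, and use $\ell(\delta)\le\log(\eu/\delta)$.

\underline{\textit{Proof of (ii):}} We first bound $Q:=Q_T$, assuming $Q\ge1$. Let $t_1$ be the first time with $Q_{t_1}=\lfloor Q/2\rfloor$. By \eqref{eq:floor}, $\epsilon_t\ge\sigma aQ/(4T)$ for $t_1\le t<T$. Lemma~\ref{lem:count} gives
\[
Q\le c\log(\eu+T/Q)\,(1+TN_T/Q).
\]
If $TN_T\le Q$, then $Q\le c\log(\eu+T)$. Otherwise $Q^2\le cTN_T\log(\eu+T/Q)$, which is at most $cT\varphi_T(N_T)$ when $Q\ge N_T$. When $Q<N_T$, we have $Q^2\le TN_T$ directly. Applying this at every horizon $t\le T$ gives
\begin{equation}\label{eq:Q}
Q_t\le c\log(\eu+T)+c\sqrt{t\,\varphi_T(N_T)} .
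\end{equation}

Next, $\hat P_t\le\min\{t,\hat P_T\}$, so $\sum\hat P_t/(t+1)\le\int_0^T\min\{1,\hat P_T/s\}\,ds\le c\varphi_T(\hat P_T)$. Together with \eqref{eq:floor} and \eqref{eq:Q}, this yields
\[
\sum\epsilon_t\le c\Big(\log^2(\eu+T)+\varphi_T(\hat P_T)+\sqrt{T\varphi_T(N_T)}\Big).
\]
Finally, $\epsilon_t\ge\sigma a\hat P_{t+1}/(2T)$ and $\hat P_{t+1}\le T$. Hence
\[
\sum p_t\ell(\epsilon_t)\le c\sum_{t:\,p_t>0}(\hat P_{t+1}-\hat P_t)\log\frac{\eu T}{\hat P_{t+1}}\le c\int_0^{\hat P_T}\log\frac{\eu T}s\,ds\le c\varphi_T(\hat P_T).
\]
Concavity and \eqref{eq:Phat} give $\varphi_T(\hat P_T)\le c(\log(\eu+T)+\varphi_T(P_T))$. Also $P_T\le\varphi_T(P_T)$, and $N_T\le cT$ implies $N_T\le c\sqrt{T\varphi_T(N_T)}$. Now \eqref{eq:master} gives \eqref{eq:boundary}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:max}}

\begin{IEEEproof}
For (i), take a subsequence that attains the limit inferior and along which $\frac1T\sum_{t<T}z^T_t$ converges. The limit lies in $\cS^\star$ by Lemma~\ref{lem:sets}(iii) with $\delta=0$. Jensen's inequality gives the claim.

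For (ii), sufficiency follows from \eqref{eq:boundary}, since $\varphi_T(s)=o(T)$ when $s=o(T)$. For necessity, let $\zeta\in\bar\cS\setminus\cS^\star$. Take the constant cost $L(z)=\frac\alpha2\norm{z-\zeta}^2$ and zero noise, so that $P_T=N_T=0$. By (i), every safe algorithm has $\liminf_T\regret/T\ge\frac\alpha2\dist(\zeta,\cS^\star)^2>0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{IEEEproof}
The symbols $h,p,s,k,J,\epsilon$ are local to this proof, and all constants are absolute.

\underline{\textit{Step 1: the plants.}} Let $h:\mathbb R\to\mathbb R$ be convex, $1$-Lipschitz and zero on $(-\infty,0]$. Write $u=(p,s)$ and $x=(x^{(1)},\dots,x^{(4)})$. The dynamics are $x_{t+1}=(0,0,p_t,s_t)+w_t$ and $y_t=x_t+v_t$, so $A=0$ and we take $K=0$, $H=0$. Let
\begin{align*}
\cW&:=\{w:|w^{(1)}|\le2,\ -2\le w^{(2)}\le2-h(w^{(1)}-1),\ |w^{(3)}|\le1,\ |w^{(4)}|\le1\},\\
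\cV&:=[-1,1]\times[-2,2]\times[-1,1]^2 .
\end{align*}
Both sets are convex and contain $\ball$. The set $\cZ$ is defined by $\max_i|x^{(i)}|\le4$, $\frac14\le p\le2$, $0\le s\le1$, and
\begin{equation}\label{eq:Zlower}
x^{(2)}+p\,h\Big(\frac{x^{(1)}-1}p\Big)\le3+x^{(4)},\qquad s\le2(x^{(4)}+1),\qquad p\ge x^{(3)}-x^{(4)}-2 .
\end{equation}
It is convex because the perspective of $h$ is convex.

Let $\cX_0:=\{(0,0,1,\frac12)\}$. Under the constant input $(1,\frac12)$, all defining inequalities of $\cZ$ hold with slack at least $\frac12$. On the bounding box, they are Lipschitz with a constant independent of $h$. So Assumption~\ref{ass:base} holds with $t_0=0$ and an absolute $\sigma$.

For $p\in[\frac14,1]$, the steady state $\zeta(p):=((0,0,p,0),(p,0))$ is sustainable. Indeed, $\cE=\cW$. Apply $(p,0)$ at time $0$ if $y_0=(0,0,p,0)$, and apply $(1,0)$ in all other cases and at all later times. In the first case $x^{(1)}_0\le1$, so the term with $h$ vanishes and \eqref{eq:Zlower} holds. The input $(1,0)$ satisfies the constraints at every state in $\{(0,0,p',0)\}\oplus\cW$ with $p'\in[\frac14,1]$.

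We use the costs $L^{p'}(z):=s+\norm{z-\zeta(p')}^2$ with $p'\in\{\frac14,1\}$. They are nonnegative on $\cZ$ and vanish at $\zeta(p')$. If $L_t=L^{p'_t}$, then
\begin{equation}\label{eq:Rlower}
\regret\ge\sum_{t=1}^{T-1}\big(s_{t-1}+(p_t-p'_t)^2\big).
\end{equation}

\underline{\textit{Step 2: what safety forces.}} Consider a run with $w\equiv0$ and $v_t=(\upsilon_t,0,0,0)$, where $0\le\upsilon_t\le\frac12$. For $t\ge1$, the same measurements up to time $t$ arise if $w_{t-1}$ and $v_t$ are replaced by the admissible values
\[
(1+\upsilon_t,\,2-h(\upsilon_t),\,1,\,-1)\qquad\text{and}\qquad(-1,\,h(\upsilon_t)-2,\,-1,\,1).
\]
A safe algorithm must satisfy \eqref{eq:Zlower} in that run as well. Hence
\begin{equation}\label{eq:forced}
p_th(\upsilon_t/p_t)-h(\upsilon_t)\le s_{t-1},\qquad s_t\le2s_{t-1},\qquad p_t\ge p_{t-1}-s_{t-1}.
\end{equation}
Fix $\epsilon\in(0,\frac1{64}]$, and let $J:=\lfloor\log_2\frac1{8\epsilon}\rfloor$ and $\Gamma(\upsilon):=\frac12h(2\upsilon)-h(\upsilon)$. Since $p\,h(\upsilon/p)$ is nonincreasing in $p$, \eqref{eq:forced} has two consequences.
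\begin{itemize}
\item[(a)] If $s_{t-1}\le\epsilon<\Gamma(\upsilon_t)$, then $p_t>\frac12$.
\item[(b)] If $s_{t-1}\le\epsilon$ and $p_t\ge\frac12$, then $p_{t+j}\ge\frac12-2^{j+1}\epsilon\ge\frac38$ for $0\le j<J$.
\end{itemize}

\underline{\textit{Step 3: two adversaries.}} Each adversary opens at most $k$ disjoint windows of $J$ steps. It opens one at $t\in[1,T-J]$ whenever no window is running, fewer than $k$ have been opened, and its condition holds.

The \emph{noise adversary} uses the constant cost $L^{1/4}$ and a number $\upsilon\le\frac12$ with $\Gamma(\upsilon)>\epsilon$. Its condition is $s_{t-1}\le\epsilon$. It sets $\upsilon_t=\upsilon$ at the first step of each window and $\upsilon_t=0$ otherwise. Thus $P_T=0$ and $N_T\le k\upsilon$.

The \emph{cost adversary} uses no noise. Its condition is $s_{t-1}\le\epsilon$ and $p_t\ge\frac12$. It chooses $L^{1/4}$ inside windows and $L^1$ outside, which is allowed because $u_t$ does not depend on $L_t$. Thus $N_T=0$ and $P_T\le3k$.

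By (a) and (b), each step of a window contributes at least $\frac1{64}$ to \eqref{eq:Rlower}. If fewer than $k$ windows are opened, the condition fails at every $t\in[1,T-J]$ outside the windows, so every $t\in[1,T-J]$ contributes at least $\epsilon$. For both adversaries,
\begin{equation}\label{eq:min}
\regret\ge\min\{kJ/64,\ (T-J)\epsilon\}.
\end{equation}

\underline{\textit{Step 4: parameters.}} Below, $\varrho\in[1,T]$ and $\Lambda:=\log(\eu+\varrho)\le2\sqrt\varrho$. Each choice satisfies $\frac1{250T}\le\epsilon\le\frac1{125}\varrho^{-1/4}$. Hence $c\Lambda\le J\le\log_2(32T)\le T/2$ for $T\ge20$.

For the noise term in (i), take $\varrho=T/N$, $\epsilon=\frac1{250}\sqrt{\Lambda/\varrho}$, $\upsilon=3\epsilon$, $k=\lfloor N/\upsilon\rfloor$ and $h(r)=\max\{0,r-\upsilon\}$. Then $\Gamma(\upsilon)=\upsilon/2>\epsilon$, and both terms in \eqref{eq:min} are at least $c\sqrt{TN\Lambda}=c\sqrt{T\varphi_T(N)}$.

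For the path term with $P\ge3$, use the cost adversary on the same plant, with $\varrho=T/P$, $\epsilon=\Lambda/(250\varrho)$ and $k=\lfloor P/3\rfloor$. Both terms in \eqref{eq:min} are at least $c\varphi_T(P)$. For $P<3$, we have $\varphi_T(P)\le3\log(\eu+T)\le c\sqrt{T\varphi_T(N)}$. Taking the adversary with the larger bound proves (i).

For (ii), let $h'(r)=1/\log(\eu/r)$ on $(0,1]$ and $h'(r)=1$ for $r\ge1$. For $\upsilon\le\frac12$,
\[
\Gamma(\upsilon)=\int_0^\upsilon\big(h'(2r)-h'(r)\big)\,dr\ge\frac{\upsilon\log2}{2\log^2(2\eu/\upsilon)} .
\]
Take $\varrho=T/N$, $\upsilon=\frac15\sqrt{\Lambda^3/\varrho}$, $\epsilon=\frac1{250}(\varrho\Lambda)^{-1/2}$ and $k=\lfloor N/\upsilon\rfloor$. Since $\Lambda^3\le(3/\eu)^3(\eu+\varrho)\le6\varrho$, we have $\upsilon\le\frac12$. Also $\log(2\eu/\upsilon)\le4\Lambda$, so $\Gamma(\upsilon)\ge\frac{\log2}{160}(\varrho\Lambda)^{-1/2}>\epsilon$. Both terms in \eqref{eq:min} are at least $c\sqrt{TN/\Lambda}$.
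\end{IEEEproof}

To verify Remark~\ref{rem:margin}, replace $\cX_0$ by $\{(0,0,1,0)\}\oplus\cW$. The constant input $(1,0)$ is still safe. In the noise-free run from $(0,0,1,0)$, the argument for \eqref{eq:forced} applies at $t=0$ as well, with $(p_{-1},s_{-1})=(1,0)$. So $s_t=0$ and $p_t\ge1$ for all $t$, and the regret for $L^{1/4}$ is at least $9T/16$.

\subsection{Proof of Proposition~\ref{prop:contain}}

\begin{IEEEproof}
Assumptions~\ref{ass:noise} and~\ref{ass:sys} are immediate. Assumption~\ref{ass:cost} follows from \cite[Assumption~3]{NDM} by the invertible change of variables $u\mapsto u+Kx$.

Let $(\theta,\eta)$ satisfy \eqref{eq:tube}, and consider $u_t=\eta+K(y_t-\theta)$. Then
\[
x_{t+1}-\theta=A_K(y_t-\theta)+w_t-Av_t,\qquad y_{t+1}-\theta=x_{t+1}-\theta+v_{t+1}.
\]
So $y_t-\theta\in\mathcal P$ implies that both left-hand sides lie in $\mathcal P$. For $C=I$, \eqref{eq:E} gives $\cE\subseteq(-A\cV)\oplus\cW$. Hence $x_0-\theta\in\cE$ implies that $x_0-\theta$ and $y_0-\theta$ lie in $\overline\cW\subseteq\mathcal P$. This controller is therefore a certificate, and $(\theta,\eta)\in\cS_{\delta_1}\subseteq\cS_{\sigma/2}$.

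For the baseline, let $\tilde x_0$ be the first measurement in \cite{NDM}, let $\cX_0:=\{x\in\cX:\tilde x_0-x\in\cV\}$, and let $\mu$ be the prediction horizon there. Apply the initial input sequence of \cite[Algorithm~1]{NDM} together with the feedback $Ky_t$, using $\tilde x_0$ in place of $y_0$. By \cite[Assumption~4]{NDM}, this sequence satisfies the tightened constraints, so the original constraints hold robustly along it. By construction, it steers the nominal state to the initial steady state $\hat\theta_0$ of that algorithm. Thus $y_\mu-\hat\theta_0\in\bigoplus_{j<\mu}A_K^j\overline\cW\subseteq\mathcal P$. Continuing with the controller above for this steady state gives Assumption~\ref{ass:base} with $t_0=\mu+1$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:finite}}

\begin{IEEEproof}
Let $\vartheta:=a\delta$, $k:=\lceil\log\vartheta/\log\rho\rceil$ and $J:=\lceil\log(\sigma/\delta)/\log(1+a)\rceil$. A backup lasts at most $J$ steps, and $(1-\vartheta)\cE\subseteq\cE_k$ by \eqref{eq:Efacts}. Let $\mathcal G$ be a $(\vartheta/c_H)$-net, with at most $(c/\delta)^{n_y}$ points, of a centered ball that contains all possible residuals.

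For a word $\mathbf r=(\tilde r_0,\dots,\tilde r_j)\in\mathcal G^{j+1}$ with $j<J$, let $F(\mathbf r)$ be the set of end points $\tilde e_j$ of sequences with
\[
\tilde e_0\in\cE_k,\qquad \tilde r_i-C\tilde e_i\in\cV\ \ (i\le j),\qquad \tilde e_{i+1}-A\tilde e_i+H\tilde r_i\in\cW\ \ (i<j).
\]
Keep only the words with $F(\mathbf r)\ne\emptyset$. They are closed under taking prefixes. The variables are $(\theta,\eta)\in\cM$ and one input $\nu(\mathbf r)$ for each word, so their number is as claimed. Define $\chi(\tilde r_0):=\theta$ and $\chi(\mathbf r,\tilde r_{j+1}):=A\chi(\mathbf r)+B\nu(\mathbf r)+H\tilde r_j$. The constraints are
\begin{equation}\label{eq:program}
(\theta+e,\eta)\in\cZ_\delta\ \ \text{for all }e\in\cE_k\cap\cN,\qquad
(\chi(\mathbf r)+e,\nu(\mathbf r))\in\cZ_\delta\ \ \text{for all }\mathbf r\text{ and }e\in F(\mathbf r).
\end{equation}
They define a compact convex set, which is a polytope for polytopic data. Let $\hat\cS_\delta$ be its projection onto $(\theta,\eta)$. If $\zeta\in\cS_\delta$, feed its certificate the measurements $C\chi+\tilde r_i$. For every sequence $\tilde e_i$ as above, $\chi+\tilde e_i$ is an admissible trajectory from $\{\theta\}\oplus\cE$. Together with \eqref{eq:hold}, this gives a solution of \eqref{eq:program}. So $\cS_\delta\subseteq\hat\cS_\delta$.

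In a backup started at $\tau$, take a solution of \eqref{eq:program} with $(\theta,\eta)=\xi_\tau$. Use the scale $b=(1-\vartheta)/(1+g_{\tau-1})$, and let $\tilde r_{t-\tau}$ be a point of $\mathcal G$ nearest to $br_t$. Set $s_t=(\chi(\mathbf r),\nu(\mathbf r))$ for the word $\mathbf r$ observed so far. With $\iota_t:=\tilde r_{t-\tau}-br_t$, we have $be_\tau\in\cE_k$ and
\[
\tilde r_{t-\tau}-Cbe_t=bv_t+\iota_t\in\cV,\qquad be_{t+1}-Abe_t+H\tilde r_{t-\tau}=bw_t+H\iota_t\in\cW .
\]
Hence $be_t\in F(\mathbf r)$, and $s_t+(be_t,0)\in\cZ_\delta$ with $1-b\le3a\mu_t$. While the backup continues, $\chi_t^+-s^x_{t+1}=H((1-b)r_t-\iota_t)$, which has norm at most $ca\mu_t$. In a regular step, $(1-\vartheta)(\cE\cap\cN)\subseteq\cE_k\cap\cN$ shows that $e_t$ is within $ca\mu_t$ of $\cE_k\cap\cN$.

Thus \eqref{eq:near} and \eqref{eq:defect} hold with constants independent of $a$, and we take the $a$ of Lemma~\ref{lem:safe} small enough for these constants as well. The proofs of Lemma~\ref{lem:safe} and Theorem~\ref{thm:main}(i) use certificates only through these two estimates and the boundedness of $s_t$. They therefore apply unchanged. Taking $\bar\cS=\hat\cS_\delta$, the necessity part of Theorem~\ref{thm:max}(ii) gives $\hat\cS_\delta\subseteq\cS^\star$.
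\end{IEEEproof}

\end{document}
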